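# Recursive computation of Kaplan–Meier weighted estimators with covariates: a threshold at accuracy $n^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a covariate and $T$ a lifetime subject to right censoring. Kernel estimators of the conditional density of $T$, like many other estimators, are built from averages with Kaplan–Meier weights. One new observation can change all these weights. In this paper we determine what it costs to follow such an average along a data stream.

Suppose that the data are i.i.d., the observed time has a bounded density, and the integrand is bounded and supported away from the right tail. For every $a<3/2$, a finite sum of periodically refreshed Robbins–Monro recursions stays within $n^{-a}$ of the non-recursive average, in constant expected amortized time per observation. For every $a>3/2$, the optimal time is of exact order $\log n$, provided that the integrand has a continuous component given the observed time, on an interval where censoring occurs. This lower bound is unconditional and covers all algorithms with words of $O(\log n)$ bits.

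For arbitrary data without ties, we give a polylogarithmic update valid up to the largest observation. If any cell of the covariate space may be queried and $a>2$, the cost on worst-case streams is $n^{1/2+o(1)}$ away from the tail, under the online matrix–vector conjecture. All our algorithms store the sample.

*Mathematics Subject Classification.* 62N02, 62G07, 62L12, 68P05, 68Q17.

*Key words and phrases.* Censored data, Conditional density, Kaplan–Meier integrals, Recursive estimators, Cell-probe complexity.

## 1. Introduction

Consider a lifetime $T$, a censoring time $C$ and a covariate $X\in\mathbb R^d$. We observe copies of $(X,Y,\delta)$, where $Y=\min\{T,C\}$ and $\delta=\mathbb 1\{T\le C\}$. A standard way of correcting for censoring is to form

$$\widehat\theta_n=\frac1n\sum_{i=1}^n\frac{\delta_i\,\varphi(X_i,Y_i)}{\overline G_n(Y_i-)},\tag{1.1}$$

where $\overline G_n$ is the Kaplan and Meier (1958) estimator of the survival function of $C$, or its modification by Lo et al. (1989). Stute (1993) studied these averages in the presence of covariates. They underlie the conditional estimators of Ould-Saïd (2006) and Brunel et al. (2007).

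When data arrive as a stream, one wants to update an estimator without recomputing it. For complete data this led to the recursive kernel estimators of Wolverton and Wagner (1969), Hall and Patil (1994) and Mokkadem et al. (2009). Khardani and Semmar (2014) and Slaoui and Khardani (2020) carried the idea over to conditional densities under censoring. Computational cost is the main argument of the latter paper.

Censoring raises a difficulty of its own. Without it, (1.1) is a running mean. With it, a new observation can alter the weights of all earlier ones. This is visible in Slaoui and Khardani (2020). Their recursion (2.3) gives observation $k$ the weight computed at time $k$, whereas their closed form (2.5) and the non-recursive estimator use the weight computed at time $n$. Recomputing the latter weights takes order $n$ operations per observation.

Recent work avoids the difficulty by changing the estimator. Aurouet and Patilea (2025) and Musta and Patilea (2026) use representations of the hazard. Risk et al. (2025) update the Kaplan–Meier estimator through its influence function, and Huang et al. (2026) use one-step linearization in censored quantile regression. To our knowledge, the cost of following (1.1) itself has not been determined.

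The first aim of this paper is to show that little needs to be given up. For i.i.d. data and away from the right tail, constant time per observation suffices to follow (1.1) within $n^{-a}$ for any $a<3/2$. Logarithmic time suffices for any $a$.

The second aim is to show that both statements are optimal when the covariate gives $\varphi(X,Y)$ a continuous component on an interval where censoring occurs. No algorithm can then pass the exponent $3/2$ in time $o(\log n)$, even if it knows the law of the data. These accuracies lie well below the sampling error, so the lower bound concerns reproducing the estimator, not estimating its limit.

The closest lower bounds are those for dynamic partial sums, due to Fredman and Saks (1989) and Pătraşcu and Demaine (2006). They assume exact answers to individual queries. In (1.1) the interaction of two observations has size $n^{-2}$, so for $3/2<a<2$ it is hidden by the permitted error.

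Our proof uses the time decomposition of Pătraşcu and Demaine and the two-party simulation of Pătraşcu and Thorup (2011), developed further by Yu (2016) and Weinstein and Yu (2016). We write the simulation as a fractional partition in the sense of Jain and Klauck (2010). The geometric step is related to the gap-Hamming arguments of Chakrabarti and Regev (2012) and Sherstov (2012). The upper bounds borrow multilevel telescoping (Giles, 2008) and expansions at infinity (Greengard and Rokhlin, 1987).

Section 2 presents the estimators. Section 3 contains the assumptions and results, Section 4 the proofs, and Section 5 the conclusion.

## 2. Presentation of the estimators

We take $Y\ge0$ and scale time so that the interval of interest is $[0,1]$. Let $|\varphi|\le1$. We call $\xi_i=\delta_i\varphi(X_i,Y_i)$ the *mark* of observation $i$, and write $Z_i=(Y_i,\delta_i,\xi_i)$. Set $R_n(y)=\#\{k\le n:Y_k\ge y\}$ and

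$$\omega_n(y)=\prod_{j\le n:\ \delta_j=0,\ Y_j<y}\Big(1+\frac1{R_n(Y_j)}\Big),\qquad \widehat\theta_n=\frac1n\sum_{i=1}^n\xi_i\,\omega_n(Y_i).\tag{2.1}$$

This is (1.1) with the weights of Lo et al. (1989), as used by Slaoui and Khardani (2020). Redistribution to the right (Efron, 1967), with an extra point at infinity, gives $\sum_i\delta_i\omega_n(Y_i)\le n$. Hence $|\widehat\theta_n|\le1$.

Suppose that the marks vanish when $Y_i>1$. Give the observations case weights $w=(w_i)$ and define

$$V_\infty(w)=\sum_{i:\,Y_i\le1}w_i\xi_i\prod_{j:\ \delta_j=0,\ Y_j<Y_i}\Big(1+\frac{w_j}{\sum_{k:\,Y_k\ge Y_j}w_k}\Big).$$

Unit weights give $n\widehat\theta_n$.

Next divide $[0,1]$ into $B$ equal bins, and give $(1,\infty)$ the index $B+1$. Let $A_b$ and $D_b$ be the sums of $w_i\xi_i$ and of $w_i(1-\delta_i)$ over bin $b$. Let $W_b$ be the total weight with index at least $b$. The binned version of $V_\infty$ is

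$$V_B(w)=\sum_{b=1}^BA_b\Omega_b,\qquad \Omega_b=\prod_{c<b}\Big(1+\frac{D_c}{W_c}\Big).$$

Put $Q_b=\sum_{b<c\le B}A_c\Omega_c$. The derivative of $V_B$ with respect to the weight of a new observation $z=(y,\delta,\xi)$ with index $b$ is

$$\psi_B(z)=\xi\,\Omega_b+\frac{(1-\delta)Q_b}{W_b+D_b}-\sum_{c\le b}\frac{D_cQ_c}{W_c(W_c+D_c)}.\tag{2.2}$$

The same formula gives $\psi_\infty$, if each observed time and each gap between observed times is treated as a bin. Quotients with a zero denominator are set to zero.

Fix an integer $J\ge1$, and let $\kappa$ be the constant in **A1** below. We divide the stream into consecutive *epochs*. An epoch starting at step $\nu$ consists of the steps $\nu\le n\le\nu+\kappa\nu/4$. In this epoch, set

$$B_0=\infty,\qquad B_\ell=\lceil\nu^{1-\ell/J}\rceil\quad(1\le\ell\le J),$$

$$F_\ell=V_{B_\ell}-V_{B_{\ell+1}}\quad(\ell<J),\qquad F_J=V_1.$$

Thus $\sum_\ell F_\ell=V_\infty$.

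Level $\ell$ is *refreshed* at step $\nu$ and, if $\ell\ge1$, every $B_\ell$ steps afterwards. At a refresh step $s$, we set $\theta_s^{(\ell)}=F_\ell/s$, evaluated at the first $s$ observations with unit weights. We also tabulate the derivative $\psi^{(\ell)}$ of $F_\ell$ there, using (2.2). At all other steps,

$$\theta_n^{(\ell)}=\Big(1-\frac1n\Big)\theta_{n-1}^{(\ell)}+\frac1n\,\psi^{(\ell)}(Z_n).\tag{2.3}$$

The proposed estimator $\widetilde\theta_n$ is $\sum_{\ell=0}^J\theta_n^{(\ell)}$, clipped to $[-1,1]$.

*Remark 2.1.*

- Each level is a Robbins–Monro recursion with stepsize $1/n$. Fine levels are refreshed rarely and coarse levels often.
- For the conditional density at $(x,t)$, one takes $\varphi(X,Y)$ proportional to $K_0((x-X)/h)K_1((t-Y)/h)$. The denominator of that estimator is an ordinary running mean.

## 3. Assumptions and main results

Fix a horizon $N$. An algorithm runs on a random access machine with words and addresses of $\beta=\Theta(\log N)$ bits. At step $n$ it receives $Z_n$, and it must produce an output before seeing $Z_{n+1}$. It may be randomized.

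**Definition 3.1.** The *cost* of an algorithm is its expected total running time divided by $N$. It has *accuracy exponent* $a$ if its outputs $\theta_n^*$ satisfy

$$\max_{N/2\le n\le N}\mathbb P\big(|\theta_n^*-\widehat\theta_n|>N^{-a}\big)\longrightarrow0\qquad(N\to\infty).$$

Our main lower bound holds in the more generous cell-probe model of Yao (1981). There, only reads and writes of memory cells, called *probes*, are charged. Computation, the value of $n$, the current observation and a random tape are free. Everything else retained between steps must be kept in memory.

We use the following assumptions.

**A1:** The $Z_i$ are i.i.d. For some $\kappa\in(0,1/2]$, the law of $Y$ has a density bounded by $1/\kappa$ on $[0,1]$, and $\mathbb P(Y>1)\ge\kappa$. The marks satisfy $|\xi|\le1$ and vanish when $Y>1$.

**A2:** There are nondegenerate intervals $I\subset[0,1]$, $I'\subset[-1,1]$ and a constant $\kappa'>0$ such that

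$$\mathbb P(Y\in dy,\delta=0)\ge\kappa'\,dy\ \text{ on }I,\qquad \mathbb P(Y\in dy,\delta=1,\xi\in du)\ge\kappa'\,dy\,du\ \text{ on }I\times I'.$$

*Discussion of the assumptions.*

- **A1** contains the usual restriction to an interval ending before the right tail. Neither smoothness nor independence of $T$ and $C$ is needed.
- **A2** is used only for the lower bound. It holds for $C^1$ kernels with a fixed bandwidth, if $(X,Y)$ has positive continuous subdensities for both values of $\delta$ near a point with $0<Y<1$ where $K_1\ne0$ and $\nabla K_0\ne0$.
- **A2** excludes marks that are functions of $(Y,\delta)$ alone.

Our first result concerns the estimator of Section 2.

**Theorem 3.2** (Constant cost). *Under **A1**, for every $J\ge1$ there is a constant $c$, depending only on $J$ and $\kappa$, such that for all $n$*

$$\big\{\mathbb E(\widetilde\theta_n-\widehat\theta_n)^2\big\}^{1/2}\le c\,n^{-\frac32+\frac1{2J}}.$$

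*The first $n$ steps take at most $cn$ operations in expectation. For $n\le N$, words of $O(\log N)$ bits suffice.*

The next theorem reaches any accuracy. Its first part needs no probabilistic assumption and includes the whole right tail.

**Theorem 3.3** (Arbitrary accuracy).

1. *Consider any sequence of insertions and deletions, with at most $N$ observations present, distinct times and marks in $[-1,1]$. For $0<\varepsilon<1$, a deterministic algorithm maintains $\widehat\theta_n$ within $\varepsilon$, using $O(\log N\,\log^2(N/\varepsilon))$ arithmetic operations per update in the worst case.*
2. *Under **A1**, every fixed accuracy exponent is attained at cost $O(\log N)$.*

We now state the converse.

**Theorem 3.4** (Lower bound). *Fix any law satisfying **A1** and **A2**, and let $a>3/2$. Every cell-probe algorithm with accuracy exponent $a$ under this law satisfies*

$$\liminf_{N\to\infty}\frac{\mathrm{cost}}{\log N}>0.$$

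Together, these theorems locate the threshold.

**Corollary 3.5.** *Under **A1** and **A2**, the optimal cost of accuracy exponent $a$ is of order $1$ if $a<3/2$, and of order $\log N$ if $a>3/2$.*

Everything is rebuilt at the start of an epoch, so $\varphi$ may be changed deterministically at that time. This allows shrinking bandwidths. Let $\bar f_n(t|x)$ be the non-recursive kernel conditional density estimator with weights (2.1). Let $\widetilde f_n(t|x)$ be obtained by using $\widetilde\theta_n$ in its numerator.

**Corollary 3.6.** *Assume **A1**. Let the kernels be bounded, $K_1$ compactly supported and $t<1$. Let $h_n\asymp n^{-1/(d+5)}$ be deterministic and constant on each epoch. Suppose that the kernel estimator of the density of $X$ at $x$ converges in probability to a positive limit. If $J>(d+5)/8$, then*

$$\widetilde f_n(t|x)-\bar f_n(t|x)=o_{\mathbb P}(n^{-1/2}),$$

*with a constant expected amortized number of operations and kernel evaluations per observation.*

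Indeed, Theorem 3.2 bounds the difference by $O_{\mathbb P}(n^{-3/2+1/(2J)}h_n^{-d-1})$.

**3.1. Queries at arbitrary covariate values.** So far the point of estimation was fixed in advance. Now give each observation a label $g_i\in\{1,\dots,N\}$, for instance the cell of a partition that contains $X_i$. A *query* $g$ asks for

$$\frac1n\sum_{i\le n:\ g_i=g}\xi_i\,\omega_n(Y_i).$$

Without censoring, insertions and queries take constant time.

The online matrix–vector (OMv) conjecture of Henzinger et al. (2015) concerns a Boolean $q\times q$ matrix and $q$ Boolean vectors revealed one at a time. Each Boolean product must be returned before the next vector is seen. The conjecture states that, for every $\eta>0$, this cannot be done in total time $O(q^{3-\eta})$ with error probability at most $1/3$.

**Theorem 3.7.** *Fix $a>2$ and $\kappa\in(0,1/2]$. Consider arbitrary sequences of at most $N$ insertions and queries, with distinct times and with marks in $[-1,1]$ that vanish beyond time $1$. Suppose that at least $\kappa N$ observed times exceed $1$ whenever a query is made.*

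1. *All queries can be answered within $N^{-a}$ in total time $O(N^{3/2}\log N)$.*
2. *Under the OMv conjecture, for no $\eta>0$ can this be done in total time $O(N^{3/2-\eta})$ with success probability at least $2/3$, even for marks in $\{0,1\}$.*

## 4. Proofs

We first state three lemmas. In the first two, **A1** holds, $n$ is large, $1\le B\le n$, and $F=V_\infty-V_B$ is viewed as a function of $w\in\mathbb R^n$. Their constants depend only on $\kappa$. Here "bin" means one of the $B$ bins of $[0,1]$.

**Lemma 4.1.** *Let $w\in[0,1]^n$ give weight at least $\kappa n/5$ to the times exceeding $1$. Let $\rho n$ be the largest number of observations in a bin. For indices $i_1,\dots,i_r$ with $r\le4$, let $\chi$ be the indicator that two distinct indices among them fall in the same bin. Then*

$$|\partial_{i_1}\cdots\partial_{i_r}F(w)|\lesssim n^{1-r}(\rho+\chi),\qquad \mathbb E(\rho+\chi)^2\lesssim1/B.$$

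Let $\mathcal G_n$ be the event that at least $\kappa n/2$ of $Y_1,\dots,Y_n$ exceed $1$. Its complement has exponentially small probability.

**Lemma 4.2.** *Let $n=s+L$ with $0\le L\le\kappa n/4$. Let $w^\lambda$ equal $1$ on the first $s$ coordinates and $\lambda$ on the others. Put*

$$\mathcal E_B=F(w^1)-F(w^0)-\sum_{i>s}\partial_iF(w^0).$$

*Then $\mathbb E[\mathcal E_B^2\,\mathbb 1_{\mathcal G_n}]\lesssim L^2/(n^2B)$.*

**Lemma 4.3.** *Colour $1,\dots,m$ independently and uniformly with $k$ colours, and let $x_l\in\{0,1\}^m$ be the indicator of colour $l$. For every subspace $\mathcal V\subset\mathbb R^m$ of dimension at most $m/4$,*

$$\mathbb P\Big(\sum_{l=1}^k\operatorname{dist}(x_l,\mathcal V)^2\le\frac m4\Big)\le(2e^{256})^m\,k^{-m/256}.$$

### 4.1. Proof of Lemma 4.1

Let the coordinates to be differentiated vary in complex discs of radius $\kappa n/100$ around their values. On this polydisc, every denominator has modulus at least $\kappa n/10$, and $\sum_i|w_i|\le2n$. All partial products are therefore bounded by a constant.

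Let $\Sigma$ be the sum of $|w_i||w_j|$ over pairs $i\ne j$ in a common bin. We pass from $V_\infty$ to $V_B$ in three steps.

1. From the product attached to $i$, delete the factors whose index $j$ lies in the bin of $i$. The sum changes by $O(\Sigma/n)$.
2. For $j$ in bin $b$, replace its denominator by $W_b$. The two denominators differ by at most $\sum|w_k|$, taken over $k\ne j$ in that bin. Each product changes by $O(\Sigma/n^2)$.
3. Replace $\prod_j(1+w_j/W_b)$, over the censored $j$ in bin $b$, by $1+D_b/W_b$. Each product again changes by $O(\Sigma/n^2)$.

Hence $|F|\lesssim\Sigma/n$. On the polydisc we have $\Sigma\lesssim n^2(\rho+\chi)$, so Cauchy's inequalities give the first assertion.

Finally, $(\rho n)^2$ is at most the sum of the squared bin counts. Thus $\mathbb E\rho^2\le1/n+1/(\kappa B)$. Also $\mathbb E\chi\le6/(\kappa B)$. ∎

### 4.2. Proof of Lemma 4.2

Write $F_{ij}=\partial_i\partial_jF$. Taylor's formula gives

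$$\mathcal E_B=\int_0^1(1-\lambda)\sum_{i,j>s}F_{ij}(w^\lambda)\,d\lambda.$$

Fix $\lambda$. Put $\alpha_i=1$ for $i>s$ and $\alpha_i=-L/s$ for $i\le s$. Then

$$\sum_i\alpha_i=0,\qquad\sum_i|\alpha_i|=2L,\qquad|\alpha_i|\le1.$$

The function $F$ is homogeneous of degree one, so $\sum_jF_{ij}(w)w_j=0$. Since $\alpha_i=(1+\lambda L/s)\mathbb 1\{i>s\}-(L/s)w_i^\lambda$, it follows that

$$\sum_{i,j}\alpha_i\alpha_jF_{ij}(w^\lambda)=(1+\lambda L/s)^2\sum_{i,j>s}F_{ij}(w^\lambda).$$

Put $\sigma^2=1/(n^2B)$. It suffices to prove, uniformly in $\lambda$, that

$$\sum_{i_1,\dots,i_4}\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}\alpha_{i_4}\,\mathbb E\big[F_{i_1i_2}(w^\lambda)F_{i_3i_4}(w^\lambda)\mathbb 1_{\mathcal G_n}\big]\lesssim L^2\sigma^2.\tag{4.1}$$

On $\mathcal G_n$, Lemma 4.1 applies to every vector in $[0,1]^n$ with at most $L+4$ coordinates different from $1$. In particular, each expectation in (4.1) is $O(\sigma^2)$. This settles the case $L<4$, and also the terms with at most two distinct indices.

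Now fix a pattern of equalities with $q\in\{3,4\}$ distinct indices $j_1,\dots,j_q$. For $u\in[0,1]^q$, modify $w^\lambda$ as follows: for each $r\le q$, give index $r$ the weight $1-(1-\lambda)u_r$ and index $s+r$ the weight $\lambda+(1-\lambda)u_r$. Let $\Gamma(u)$ be the expectation in (4.1) at these weights, with $j_r=r$.

Setting $u_r=1$ exchanges two weights. The observations are exchangeable and $\mathcal G_n$ is symmetric. The expectation for general $j_1,\dots,j_q$ is therefore $\Gamma(u)$ with $u_r=\mathbb 1\{j_r>s\}$.

By Lemma 4.1, the derivatives of $\Gamma$ of order $j\le2$ are $O(\sigma^2n^{-j})$. Thus

$$\Gamma(u)=\Gamma(0)+\sum_ru_r\,\partial_r\Gamma(0)+O(\sigma^2n^{-2}).$$

We bound the three contributions to (4.1).

- The remainder contributes $O(L^4\sigma^2/n^2)$.
- In the term containing $u_r$, some index other than $j_r$ has multiplicity one. The sum of $\alpha$ over this index has modulus at most $3$, because $\sum_i\alpha_i=0$. The contribution is $O(L^3\sigma^2/n)$.
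- Put $p_j=\sum_i\alpha_i^j$, so that $p_4\le p_2\le2L$. Summing over distinct indices gives $\sum\alpha_i^2\alpha_j\alpha_k=2p_4-p_2^2$ and $\sum\alpha_i\alpha_j\alpha_k\alpha_l=3p_2^2-6p_4$. The constant term contributes $O(L^2\sigma^2)$.

Since $L\le n$, (4.1) follows. ∎

### 4.3. Proof of Lemma 4.3

Let $\Pi$ be the orthogonal projection on $\mathcal V$, and let $c(i)$ be the colour of $i$. On the event considered, $\sum_l\langle x_l,\Pi x_l\rangle\ge3m/4$. Subtracting the trace of $\Pi$ gives

$$\sum_{i\ne j,\ c(i)=c(j)}\Pi_{ij}\ge m/2.$$

By averaging over subsets, some $S\subset\{1,\dots,m\}$ satisfies

$$\sum_{i\in S}y_{c(i)}(i)\ge m/8,\qquad\text{where }y_l=\Pi(x_l\mathbb 1_{S^c}).\tag{4.2}$$

Fix $S$ and the colours outside $S$. The $y_l$ are then fixed, and $\sum_l\|y_l\|^2\le m$. Let $H$ count the $i\in S$ with $y_{c(i)}(i)\ge1/16$. Under (4.2), these indices contribute at least $m/16$ to the sum. The Cauchy–Schwarz inequality then gives $H\ge m/256$.

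At most $256m$ pairs $(i,l)$ satisfy $y_l(i)\ge1/16$. Hence $H$ is a sum of independent indicators with mean at most $256m/k$, and $\mathbb E\,k^H\le e^{256m}$. Markov's inequality and a union bound over the $2^m$ sets $S$ finish the proof. ∎

### 4.4. Proof of Theorem 3.2

Let $n$ lie in the epoch starting at $\nu$, and let $s$ be the last refresh of level $\ell$. By (2.3), on $\mathcal G_n$,

$$n\theta_n^{(\ell)}=F_\ell(w^0)+\sum_{i>s}\partial_iF_\ell(w^0).$$

Level $J$ is exact, because $V_1$ is linear. For $\ell<J$, the error $F_\ell(w^1)-n\theta_n^{(\ell)}$ equals $\mathcal E_{B_{\ell+1}}-\mathcal E_{B_\ell}$, where $\mathcal E_\infty=0$. Moreover, $n-s\le\min\{\nu^{1-\ell/J},\kappa n/4\}$. By Lemma 4.2, the $L^2$ norm of this error on $\mathcal G_n$ is at most a constant times

$$\nu^{-\ell/J}B_{\ell+1}^{-1/2}\le\nu^{-\frac12+\frac{1-\ell}{2J}}.$$

Sum over $\ell$ and divide by $n$. Clipping does not increase the error and bounds it by $2$, which deals with $\mathcal G_n^c$ and with small $n$.

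We now count operations. At the start of an epoch, sorting with $\nu$ equal buckets takes expected time $O(\nu)$, by the bound on the density. The same buckets locate each new time among the old ones in expected time $O(1)$. All tables are built by cumulative sums and products in time $O(J\nu)$. The epochs grow geometrically, so these rebuilds cost $O(n)$ in total.

For $\ell\ge1$, the bin totals are updated in constant time. A refresh costs $O(B_\ell)$ and occurs every $B_\ell$ steps. The total expected time is therefore $O(n)$.

Finally, with probability $1-O(N^{-10})$, truncating the times to a sufficiently large multiple of $\log N$ bits changes no relevant comparison or bin. On $\mathcal G_n$, the computation involves polynomially many terms, bounded partial products and denominators at least $1$. Fixed-point arithmetic with $O(\log N)$ bits thus gives a rounding error $O(N^{-10})$. ∎

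### 4.5. Proof of Theorem 3.3

*Part 1.* Let $S$ be a block of observations that are consecutive in the order of the times. Put $r_j=\#\{k\in S:Y_k\ge Y_j\}$ and

$$G_S(R)=\prod_{j\in S}\Big(1+\frac{1-\delta_j}{R+r_j}\Big),\qquad H_S(R)=\sum_{i\in S}\xi_i\prod_{j\in S,\ Y_j<Y_i}\Big(1+\frac{1-\delta_j}{R+r_j}\Big).$$

The argument $R$ stands for the number of observations to the right of $S$. For the whole sample, $H_S(0)=n\widehat\theta_n$. If $S$ consists of a left block $S'$ and a right block $S''$, then

$$\begin{aligned}G_S(R)&=G_{S'}(R+|S''|)\,G_{S''}(R),\\ H_S(R)&=H_{S'}(R+|S''|)+G_{S'}(R+|S''|)\,H_{S''}(R).\end{aligned}\tag{4.3}$$

Keep the observations at the leaves of a weight-balanced search tree (Nievergelt and Reingold, 1973). In such a tree each child has at least a fixed fraction of the leaves of its parent, and an update changes $O(\log N)$ nodes.

At each node, store its size and the first $p$ coefficients of $G_S$ and $H_S$ as series in $1/R$. The series of $1/(R+|S''|)$ has no constant term. Hence (4.3) gives the stored coefficients exactly from those of the children, in $O(p^2)$ operations.

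For complex $|R|\ge2|S|$ we have $|G_S|\le e$ and $|H_S|\le e|S|$. For $|R|\ge4|S|$, the truncation errors of $G_S$ and of $H_S/|S|$ are therefore at most

$$2e\,(2|S|/|R|)^p.\tag{4.4}$$

To evaluate the estimator, descend from the root. Stop at leaves and at nodes that have at least $4|S|$ observations to their right. A node at which we do not stop, with size in $[2^j,2^{j+1})$, lies among the $10\cdot2^j$ largest observations. By balance there are $O(1)$ such nodes for each $j$. We thus obtain a partition into $O(\log N)$ blocks.

Evaluate leaves exactly and the other blocks by their truncated series, and combine the values by (4.3). The true factors are at least $1$ and their product is at most $N+1$. By (4.4), a suitable $p=O(\log(N/\varepsilon))$ gives a total error $N^{O(1)}2^{-p}\le\varepsilon$.

*Part 2.* Now $p$ is a large constant. Divide $[0,1]$ into $B=\lceil\sqrt N\rceil$ equal bins. With probability tending to one, each bin receives $O(\sqrt N)$ observations, and at least $\kappa N/4$ of the first $N/2$ times exceed $1$. If either property fails, the algorithm outputs zero from then on.

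Keep the tree of Part 1 in each bin. Its coefficients are integers, or integer combinations of the rounded marks, of size $N^{O(p)}$. They fit exactly in $O(1)$ words.

From step $\lceil N/2\rceil$ on, work in phases of $B$ insertions, with a balanced binary tree over the bins. For a node $S$ of this upper tree, let $R_S$ be the number of observations to its right at the start of the phase. Let $m_S$ be the number inserted in $S$ since then.

The node stores polynomials of degree less than $p$ in $z$, which approximate $G_S(R_S+z)$ and $H_S(R_S+z)/N$. At a bin, they are obtained by expanding the stored series around $R_S$. At other nodes, they are obtained from (4.3) and truncated. In these variables, the left child is evaluated at $z+m_{S''}$ and the right child at $z$.

An insertion changes $O(\log N)$ nodes, each in constant time. Rebuilding the upper tree costs $O(B)$ per phase.

To bound the error, use the norm

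$$\Big\|\sum_jf_jz^j\Big\|_S=\sum_j|f_j|(2B-m_S)^j.$$

It is submultiplicative and does not increase under truncation. It also satisfies $\|f(\cdot+m_{S''})\|_S\le\|f\|_{S'}$ and $\|f\|_S\le\|f\|_{S''}$.

The true functions are analytic and bounded by $e^{8/\kappa}$ on $|z|\le\kappa N/8$. Their norms are therefore bounded, and their terms of degree at least $p$ have norm $O(N^{-p/2})$. By (4.4), the error at a bin is also $O(N^{-p/2})$.

Let $e_S$ be the larger of the two errors at $S$, measured in $\|\cdot\|_S$. As long as the errors are at most $1$,

$$e_S\le c_0(e_{S'}+e_{S''})+O(N^{-p/2}),$$

where $c_0$ depends on $\kappa$ but not on $p$. Rounding the coefficients to $O(p\log N)$ bits is absorbed in the last term.

The depth is at most $\log_2N$. The error at the root is thus $O(N^{c_1-p/2})$, with $c_1$ independent of $p$. Evaluate the second polynomial of the root at the number of insertions beyond time $1$ in this phase, and multiply by $N/n$. Taking $p>2(a+c_1)$ proves the claim. ∎

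### 4.6. Proof of Theorem 3.4

Suppose that the cost is $o(\log N)$ along a subsequence, to which all limits below refer. Fix $0<\gamma<1/4$ with $5\gamma<2a-3$. Let $k$ be a power of two of order $N^\gamma$.

*Step 1: two periods that share few cells.* Let $L$ range over the powers of two in $[N^{1-2\gamma},N^{1-\gamma}]$. There are order $\log N$ such values. Consider the dyadic intervals of $2L$ steps contained in $(N/2,N]$. Let $\mathcal I_1,\mathcal I_2$ be the halves of such an interval, and $P_1,P_2$ the sets of addresses probed during them.

Charge an address in $P_1\cap P_2$ to its first probe in $\mathcal I_2$. The preceding probe of that address lies in $\mathcal I_1$, and these two probes determine the dyadic interval. Hence the sum of $|P_1\cap P_2|$ over all intervals and all $L$ is at most the total number of probes. For each fixed $L$, the same is true of the sum of $|P_1|+|P_2|$.

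By averaging, there are a deterministic $L$ and a deterministic interval such that

$$\Lambda=|P_1|+|P_2|+2\beta|P_1\cap P_2|\quad\text{satisfies}\quad\mathbb E\Lambda=o(L\log N).\tag{4.5}$$

Let $n_0$ be the last step of $\mathcal I_1$, and put $n_l=n_0+lL/k$. Thus $\mathcal I_2$ is divided into $k$ batches.

*Step 2: hidden marks and a hidden order.* By **A2**, the law of $Z$ is a mixture in which, with fixed positive probability, $\delta=1$ and $(Y,\xi)$ is uniform on $I\times I'$. Call observations from this component *free*.

Divide $I$ into $L$ equal subintervals. Call a subinterval *usable* if both of the following hold.

- Its left third and its right third each contain a free observation from $\mathcal I_1$.
- It contains exactly one observation from $\mathcal I_2$, which is censored and lies in the middle third.

By **A1** and **A2**, each subinterval is usable with probability bounded below. Changing one observation changes the number of usable subintervals by at most $2$, so this number has variance $O(L)$. With probability tending to one, there are therefore at least $m=\lfloor cL\rfloor$ of them, for a fixed $c\in(0,1/2)$.

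By Chernoff's inequality, two further properties hold with probability tending to one. Every subinterval contains $O(N/L)$ of the first $n_k$ observations, and at least $\kappa N/4$ of the first $N/2$ times exceed $1$.

In each of the first $m$ usable subintervals, select the leftmost free observation from $\mathcal I_1$ in each outer third. Call their times $Y_i^-<Y_i^+$. Let $\zeta\in\mathbb R^{2m}$ be their marks, and let $\sigma$ be the order of arrival of the observations of $\mathcal I_2$.

Condition on everything else up to step $n_k$, including the random tape and the unordered set of observations of $\mathcal I_2$. Then $\zeta$ is uniform on $(I')^{2m}$, and $\sigma$ is an independent uniform permutation.

Give subinterval $i$ colour $l$ if its observation from $\mathcal I_2$ arrives in batch $l$. Let $x_l\in\{0,1\}^m$ be the indicator of colour $l$. The weights do not depend on the marks, so

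$$U_l:=n_l\widehat\theta_{n_l}-n_{l-1}\widehat\theta_{n_{l-1}}=\langle v_l(\sigma),\zeta\rangle+g_l(\sigma),\tag{4.6}$$

where $v_l(\sigma)$ has coordinates $\omega_{n_l}(Y_i^\pm)-\omega_{n_{l-1}}(Y_i^\pm)$.

Define a linear map $\Phi:\mathbb R^{2m}\to\mathbb R^m$ by

$$(\Phi v)_i=\frac{R_{n_0}(Y_i^-)}{\omega_{n_0}(Y_i^-)}\,(v_i^+-v_i^-).$$

It does not depend on $(\zeta,\sigma)$, and $\|\Phi\|\le2N$. We claim that, uniformly in $\sigma$,

$$\sum_{l=1}^k\|\Phi v_l(\sigma)-x_l\|^2=o(m).\tag{4.7}$$

To see this, telescope (2.1):

$$\omega_n(Y_i^+)-\omega_n(Y_i^-)=\sum_{j\le n:\ \delta_j=0,\ Y_i^-<Y_j<Y_i^+}\frac{\omega_n(Y_j)}{R_n(Y_j)}.$$

For $y\le1$ and $n\ge N/2$, the ratio $\omega_n(y)/R_n(y)$ is of order $1/N$. It changes by a factor $1+O(1/N)$ when one observation is added, or when $y$ crosses one observation.

During a batch, each of the $O(N/L)$ terms already present therefore changes by $O(L/(kN^2))$. A new term appears exactly when $x_l(i)=1$. It equals $\omega_{n_0}(Y_i^-)/R_{n_0}(Y_i^-)$ times $1+O(L/N+1/L)$. Consequently,

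$$(\Phi v_l)_i=x_l(i)(1+o(1))+O(1/k).$$

Since $\sum_l\|x_l\|^2=m$, this proves (4.7).

*Step 3: a large product set on which the outputs ignore $\zeta$.* Let $U_l^*$ be the analogue of $U_l$ formed from the outputs, and put $\varepsilon=2N^{1-a}$. Call $(\zeta,\sigma,l)$ *wrong* if $l=1$ or $|U_l^*-U_l|>\varepsilon$. We take $l$ uniform on $\{1,\dots,k\}$.

By (4.5), we can choose $\lambda\ge L$ with $\mathbb E\Lambda=o(\lambda)$ and $\lambda=o(L\log N)$. By Markov's inequality, we can fix the conditioning variables so that the properties of Step 2 hold and

$$\mathbb P(\Lambda>\lambda)=o(1),\qquad\mathbb P(\text{wrong})=o(1).$$

The *record* of $(\zeta,\sigma)$ consists of $p_1=|P_1|$, $p_2=|P_2|$, the set $P_0=P_1\cap P_2$, and the contents of $P_0$ after step $n_0$. It determines $\Lambda$. There are at most $(\lambda+1)^22^{\lambda+1}$ records with $\Lambda\le\lambda$.

Given such a record and a set $\mathcal H$ of addresses, define two sets.

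- $\mathcal A$ is the set of $\zeta$ for which $|P_1|=p_1$, $P_0\subset P_1\subset P_0\cup\mathcal H$, and $P_0$ has the recorded contents after step $n_0$.
- Take the memory as it was before $\mathcal I_1$, overwrite $P_0$ with the recorded contents, and run the steps of $\mathcal I_2$. Then $\mathcal B$ is the set of $\sigma$ for which this run terminates and probes a set $P$ with $|P|=p_2$ and $P_0\subset P\subset P_0\cup\mathcal H^c$.

On $\mathcal A\times\mathcal B$, the simulated run never touches $P_1\setminus P_0$, so it is the true run. The outputs during $\mathcal I_2$ then depend only on $\sigma$. Moreover, $\mathcal A\times\mathcal B$ is exactly the set of pairs with the given record such that $P_1\setminus P_0\subset\mathcal H$ and $P_2\setminus P_0\subset\mathcal H^c$.

Let $\mathcal H$ be a uniformly random set of addresses. Every pair with the given record then lies in $\mathcal A\times\mathcal B$ with the same probability $\pi=2^{-(p_1+p_2-2|P_0|)}\ge2^{-\lambda}$. Hence

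$$\sum_{\text{records}}\pi^{-1}\,\mathbb E_{\mathcal H}\,\mathbb 1_{\mathcal A\times\mathcal B}=\mathbb 1\{\Lambda\le\lambda\},\qquad\sum_{\text{records}}\pi^{-1}\le2^{3\lambda}.$$

Integrate the identity over $(\zeta,\sigma,l)$. The total mass is $1-o(1)$, and wrong triples contribute $o(1)$. Product sets of probability below $2^{-4\lambda}$ contribute at most $2^{-\lambda}$. Therefore one of the product sets satisfies

$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\ge2^{-4\lambda}=N^{-o(m)},\qquad\mathbb P(\text{wrong}\mid\mathcal A\times\mathcal B)=o(1).\tag{4.8}$$

*Step 4: a subspace of small dimension.* For $\sigma\in\mathcal B$, call $(\sigma,l)$ *reliable* if the triple is wrong with probability at most $1/2$ given $\zeta\in\mathcal A$. By (4.6), there is then a number $y$ such that

$$\mathbb P\big(|\langle v_l(\sigma),\zeta\rangle-y|\le\varepsilon\ \big|\ \mathcal A\big)\ge1/2.\tag{4.9}$$

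Among the vectors of reliable pairs, choose a maximal sequence $v^1,\dots,v^r$ in which each vector is at distance more than $\varepsilon N^\gamma$ from the span of its predecessors. Given $\mathcal A$, with probability at least $1/3$, at least $r/4$ of the corresponding events in (4.9) occur.

Suppose for a moment that $\zeta$ were standard Gaussian. Given the preceding linear forms, each form would have standard deviation at least $\varepsilon N^\gamma$. Any specified $j$ of the events would then occur together with probability at most $N^{-\gamma j}$.

The uniform density on $(I')^{2m}$ is at most $e^{O(m)}$ times the Gaussian density. It follows that

$$\tfrac13\,\mathbb P(\mathcal A)\le e^{O(m)}\,2^r\,N^{-\gamma r/4}.$$

With (4.8), this gives $r=o(m)$.

Let $\mathcal V$ be the span of $\Phi v^1,\dots,\Phi v^r$. By maximality, every reliable pair satisfies

$$\operatorname{dist}(\Phi v_l(\sigma),\mathcal V)\le4N^{2-a+\gamma}.\tag{4.10}$$

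*Step 5: the contradiction.* By (4.8), for at least half of the $\sigma\in\mathcal B$, all but $o(k)$ values of $l$ are reliable. Fix such a $\sigma$. Since $\|x_l\|^2\le L/k$, the unreliable values contribute $o(m)$ to $\sum_l\operatorname{dist}(x_l,\mathcal V)^2$. By (4.7) and (4.10), the reliable values contribute

$$o(m)+O(N^{4-2a+3\gamma})=o(m),$$

because $m\gtrsim N^{1-2\gamma}$ and $5\gamma<2a-3$. Hence

$$\mathbb P_\sigma\Big(\sum_l\operatorname{dist}(x_l,\mathcal V)^2\le m/4\Big)\ge\tfrac12\,\mathbb P(\mathcal B)\ge N^{-o(m)}.$$

On the other hand, under a uniform permutation each colouring has probability at most $(L/k)^m/(L-m)^m\le(2/k)^m$. Lemma 4.3 therefore bounds the same probability by $e^{O(m)}N^{-\gamma m/256}$. The two bounds are incompatible for large $N$. ∎

### 4.7. Proof of Theorem 3.7

*Part 1.* Work in phases of $\lceil\sqrt N\rceil$ operations, and call the observations present at the start of a phase *old*. For large $N$, a phase can contain a query only if at least $\kappa N/2$ old times exceed $1$. In such a phase, let $R$ be the old risk count and put

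$$\Pi(y,z)=\prod_{j\text{ old}:\ \delta_j=0,\ Y_j<y}\Big(1+\frac1{R(Y_j)+z}\Big),\qquad y\le1.$$

This function is analytic and bounded on $|z|\le\kappa N/4$. For $0\le z\le\lceil\sqrt N\rceil$, its Taylor polynomial of degree less than $p$ has error $O(N^{-p/2})$.

At the start of the phase, tabulate these polynomials along the sorted sample. For each label, also tabulate the cumulative sums of $\xi_i\Pi(Y_i,\cdot)$. This takes time $O(N\log N)$.

The new observations cut $[0,1]$ into $O(\sqrt N)$ intervals. On an interval with $z$ new observations to its right, $\omega_n(y)$ is a constant multiple of $\Pi(y,z)$. These constants, and the weights of the new observations, are found from left to right with one binary search per interval. Each interval then contributes a multiple of a difference of two cumulative sums.

A query thus takes time $O(\sqrt N\log N)$. All factors are bounded above and away from zero, and so are their partial products. The error, including rounding to $O(p\log N)$ bits, is $O(N^{c-p/2})$ with $c$ independent of $p$. It remains to take $p$ large.

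*Part 2.* Let $M$ be a Boolean $q\times q$ matrix, and let $N$ be an even integer of order $q^2\log^2q$. First insert $N/2$ observations beyond time $1$.

Choose $q$ separated intervals in $(0,1)$, called *slots*. For each $(g,j)$, insert an uncensored observation with label $g$ and mark $1$. Place it just left of slot $j$ if $M_{gj}=0$, and just right of it otherwise. All later observations will be censored and lie in slots.

Let $c_j$ be the number of observations in slot $j$, and $R_j$ the number to its right. Let $\omega_j^-,\omega_j^+$ be the weights on its two sides. The product over a slot telescopes, so

$$d_j:=\frac N2(\omega_j^+-\omega_j^-)=c_j\alpha_j,\qquad\alpha_j=\frac{N\omega_j^-}{2(R_j+1)}.$$

From the counts, all these numbers can be computed to any fixed polynomial accuracy in $O(q)$ operations. The answer to query $g$, multiplied by $n$, is $\sum_j\omega_j^-+(2/N)(Md)_g$. Thus $q$ queries give $Md$ within $O(N^{2-a})=o(1)$ in each coordinate.

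A *round* inserts $u_j\in\{0,\dots,4\}$ observations in each slot $j$ and then makes these $q$ queries. We shall use $O(q\log q)$ rounds, hence $o(N)$ operations. Throughout, $c_j=O(q\log q)$ and $\alpha_j=1+o(1)$. One round changes $\alpha_j$ by $O(q/N)$. It therefore changes $d$ by a known vector $u+o(1)$.

Let $\|r\|_\infty\le1$. Perform two rounds, taking for $u$ the rounded positive part and then the rounded negative part of $4r$. One quarter of the difference between the two changes of $d$ is a known vector $r'$ with $\|r-r'\|_\infty\le1/2$. The queries give $Mr'$ within $o(1)$.

Given an OMv vector $v$, start from $r=v$ and repeat this with $r$ replaced by $2(r-r')$. After $h=\lceil\log_2q\rceil+2$ repetitions,

$$\Big\|v-\sum_{j<h}2^{-j}r'_j\Big\|_\infty\le\frac1{4q}.$$

We therefore know the integer vector $Mv$ within $1/4+o(1)$, and recover it by rounding.

The sequence of operations does not depend on the answers, and the reduction itself takes time $q^2(\log q)^{O(1)}$. An algorithm with total time $O(N^{3/2-\eta})$ would thus contradict the OMv conjecture. ∎

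## 5. Conclusion

This paper determines the cost of following a Kaplan–Meier weighted average along a stream. Under **A1**, a finite sum of refreshed Robbins–Monro recursions reproduces the non-recursive average within $n^{-a}$, for any $a<3/2$, at constant cost. Under **A1** and **A2**, every exponent above $3/2$ has a cost of exact order $\log n$. This cost is due to censoring, since the same average is updated exactly in constant time for complete data.

We have not settled the boundary case $a=3/2$. The lower bound of Theorem 3.4 is proved for a fixed integrand with a continuous component. It does not cover shrinking bandwidths or the survival curve without covariates, although the upper bounds do. Whether the threshold is also $3/2$ for the survival curve, and for the Cox estimator, remains open.
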